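# Global Top-k Sparsification Does Not Scale: A Lower Bound for Distributed SGD with Tree Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The gTop-k scheme lowers the per-iteration communication of sparsified SGD on $P$ workers from $O(kP)$ to $O(k\log P)$ by re-sparsifying partial sums along a tree. Its convergence guarantee assumes that the tree approximates the sum at least as well as random-k sparsification. We show that both the assumption and the guarantee break down as $P$ grows. With compression ratio $c=d/k$ and independent inputs, only $P^{\beta}$ workers contribute to a transmitted coordinate, where $\beta\sim1/\log_2c$, and this exponent is asymptotically sharp. We deduce that, for every constant learning rate, gTop-k needs $\widetilde\Omega(L\Delta\sigma\sqrt c\,P^{1/2-\beta}/\varepsilon^3)$ iterations in the worst case to reach an $\varepsilon$-stationary point, even with identically distributed workers and additive noise. Up to $P^\beta$ and logarithms, this is what ordinary Top-$(k/P)$ achieves with less communication. At accuracy $\sigma/\sqrt{cP}$, it is what a single worker achieves. Finally, for Gaussian inputs the assumption has a sharp threshold at $P=(2+o(1))\ln c$. For $c=1000$ it holds up to 8 workers and fails from 64 workers on.

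## 1 Introduction

Synchronous distributed SGD (S-SGD) minimizes $f:\mathbb R^d\to\mathbb R$ on $P$ workers by the iteration

$$v_{t+1}=v_t-\frac{\alpha}{P}\sum_{p=1}^PG_t^p(v_t).\tag{1}$$

Suppose that $f$ is $L$-smooth with initial gap $\Delta$ and that the stochastic gradients $G_t^p$ have variance $\sigma^2$. Then (1) reaches gradient norm $\varepsilon$ in $O\big(\frac{L\Delta}{\varepsilon^2}(1+\frac{\sigma^2}{P\varepsilon^2})\big)$ iterations. The factor $1/P$ is the *linear speedup*.

To save bandwidth, Top-k S-SGD lets each worker send its $k$ largest entries and keep the rest as a residual. Different workers select different indices, so aggregation costs $O(kP)$. The gTop-k scheme [Shi *et al.*, 2019a] adds the sparse vectors in pairs along a binary tree and keeps $k$ entries after each addition, at cost $O(k\log P)$.

This saving is worthwhile only if it is not paid back in extra iterations. Shi *et al.* [2019b] proved that gTop-k retains the linear speedup under an assumption, which we call Assumption 1 as they do. For inputs $x^1,\dots,x^P$ with sum $s$ and gTop-k output $u$, it reads

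$$\mathbb E\|s-u\|^2\le\Big(1-\frac1c\Big)\mathbb E\|s\|^2,\qquad c=\frac dk.\tag{2}$$

They confirmed it experimentally with $c=1000$ and $P=4$. The scheme, however, was designed for large $P$. We study that regime and make the following contributions.

- We determine how many workers the tree lets through. The answer is $P^{(1+o(1))/\log_2c}$ per transmitted coordinate, with an exponential upper tail (Lemma 2 and Theorem 3).
- We prove an iteration lower bound for gTop-k S-SGD that grows almost like $\sqrt P$ (Theorem 1). At a suitable accuracy, nearly the whole speedup over one worker is lost, although another scheme with the same $O(k\log P)$ cost keeps all of it (Corollary 2). For $P\le c$ the bound also covers Ok-Topk [Li and Hoefler, 2022].
- We locate the threshold $P\sim2\ln c$ at which Assumption 1 stops holding for Gaussian inputs (Theorem 2). An experiment with four workers lies below it.

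## 2 Related Work

Gradients are usually compressed by quantization [Alistarh *et al.*, 2017] or by sparsification [Stich *et al.*, 2018; Alistarh *et al.*, 2018].

When the sparse messages are summed exactly, convergence with residuals is well understood [Stich and Karimireddy, 2020; Sahu *et al.*, 2021; Berg Thomsen *et al.*, 2026]. The compression terms in the rates of Sahu *et al.* do not grow with $P$. Less is known when the sum is sparsified again. The analyses of gTop-k [Shi *et al.*, 2019b] and Ok-Topk [Li and Hoefler, 2022] both assume that the aggregate is accurate, and check this empirically. Zhao *et al.* [2023] and Mukherjee *et al.* [2024] propose other ways of storing the entries dropped in transit and evaluate them experimentally.

The closest lower bounds are those of Huang *et al.* [2022] and Tyurin [2025; 2026]. Ours differs in two ways. First, they treat broad classes of algorithms, with an adversarially chosen compressor or with data-independent random indices. We treat the magnitude-based rule that gTop-k actually uses. Second, their bounds limit the benefit of additional workers, whereas ours shows that additional workers do harm. To our knowledge, no such bound was known for gTop-k or Ok-Topk.

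Our construction uses two familiar devices: rare large noise [Arjevani *et al.*, 2023] and a hard function chosen according to the learning rate [Drori and Shamir, 2020].

## 3 The Algorithm of gTop-k S-SGD

Let $P=2^D$. The workers are the leaves, at level $0$, of a complete binary tree. The operator $\mathrm{TopK}$ selects the $k$ entries of largest magnitude, breaking ties by index, and sets the others to zero. Given inputs $x^1,\dots,x^P$, each node $w$ computes

$$u_w=\mathrm{TopK}(\tilde u_w),\qquad\tilde u_w=\begin{cases}x^p&\text{if }w\text{ is leaf }p,\\u_{w'}+u_{w''}&\text{if }w\text{ has children }w',w''.\end{cases}\tag{3}$$

The gTop-k output $u$ is the vector computed at the root.

Worker $p$ *contributes* to coordinate $i$ at $w$ if $i$ is selected at every node on the path from $p$ to $w$. Let $N_w^{(i)}$ be the number of such workers. The entry $u_w^{(i)}$ is the sum of their inputs in coordinate $i$.

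**Algorithm 1** (gTop-k S-SGD [Shi *et al.*, 2019b]). Start from $v_0=0$ and residuals $e_0^p=0$. For $t=0,\dots,T-1$:

1. Worker $p$ forms $x_t^p=e_t^p+\alpha G_t^p(v_t)$.
2. The tree computes the output $u_t$ from $x_t^1,\dots,x_t^P$.
3. Worker $p$ obtains $e_{t+1}^p$ from $x_t^p$ by zeroing the coordinates to which it contributes at the root.
4. All workers set $v_{t+1}=v_t-u_t/P$.

## 4 Convergence Analysis

### 4.1 Notations and Assumptions

Fix $L,\Delta,\sigma>0$. A *problem* consists of an $L$-smooth function $f$ with $f(0)-\inf f\le\Delta$, together with unbiased stochastic gradients of variance at most $\sigma^2$. The samples are independent and identically distributed across workers and iterations. We measure convergence by

$$R_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(v_t)\|^2.$$

For $0<\rho\le1/21$, define

$$\beta(\rho)=\min_{\sqrt{21\rho}\le\eta\le1}\frac{\ln(2+\eta)}{\ln(\eta/\rho)}.\tag{4}$$

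Clearly $\ln2\le\beta(\rho)\ln(1/\rho)\le\ln3$. Taking $\eta=1/\ln(1/\rho)$ shows that $\beta(\rho)\sim1/\log_2(1/\rho)$ as $\rho\to0$.

For the lower bounds in this section, we assume $c\ge63$ and $P\ge2$, fix a horizon $T$, and put

$$\beta=\beta(3/c),\qquad\kappa=P^\beta,\qquad\ell=\lceil\ln(100dPT)\rceil,\qquad H=\frac{\sigma\sqrt{cP}}{28\kappa\ell^2}.\tag{5}$$

Note that $\ell\ge10$. For $c=1000$, the choice $\eta=0.3$ gives $\beta<0.19$.

The proof has three steps.

1. If the workers rank coordinates independently, the tree amplifies a signal common to all of them by about $\kappa$, where an exact sum would amplify it by $P$.
2. An outlier at one worker can occupy the output of the root. Such outliers may be rare, and therefore large, so they can exclude every other coordinate.
3. A rotating gradient keeps the excluded residuals small for the whole run.

### 4.2 Main Results

Call nonnegative random variables $(X_w)$, indexed by the nodes, a *$\rho$-family* if:

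- $\Pr(X_w>0)\le\rho$ at every node;
- for every node $w$ with children $w',w''$, the variables $X_{w'},X_{w''}$ are independent and $X_w\le X_{w'}+X_{w''}$.

**Lemma 1.** *Let $q\ge1$. If a $\rho$-family has $\mathbb EX_w^q\le M_0$ at all leaves, then $\mathbb EX_w^q\le(2+2^q\rho)^lM_0$ at level $l$.*

*Proof.* For $a,b\ge0$, convexity gives

$$(a+b)^q\le a^q\big(1+2^{q-1}\mathbf 1_{b>0}\big)+b^q\big(1+2^{q-1}\mathbf 1_{a>0}\big).$$

Apply this to the two children, take expectations using independence, and induct on $l$. □

**Lemma 2.** *Let $\rho\le1/21$. If a $\rho$-family has $X_w\le1$ at all leaves, then at every node and for every $x>0$,*

$$\mathbb EX_w\le\rho P^{\beta(\rho)},\qquad\Pr\big(X_w\ge xP^{\beta(\rho)}\big)\le\tfrac32e^{-x}.\tag{6}$$

*Proof.* Let $\eta$ attain the minimum in (4). Put $q=\log_2(\eta/\rho)>1$ and $\kappa_l=(2+\eta)^{l/q}$, so that $\kappa_l\le\kappa_D=P^{\beta(\rho)}$. At level $l$, Lemma 1 gives $\mathbb EX_w^q\le\rho\kappa_l^q$. By Hölder's inequality,

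$$\mathbb EX_w^j\le\rho^{1-j/q}(\mathbb EX_w^q)^{j/q}\le\rho\kappa_l^j\qquad(1\le j\le q).\tag{7}$$

The case $j=1$ is the first claim.

For the second claim, we show by induction that $\mathbb Ee^{X_w/\kappa_l}\le1+\eta/2$ at level $l$. At a leaf this follows from $(e-1)\rho\le\eta^2/12$. At level $l+1$, expand

$$\mathbb Ee^{X_w/\kappa_{l+1}}-1=\sum_{j\ge1}\frac{\mathbb EX_w^j}{j!\,\kappa_{l+1}^j}.$$

By (7), the terms with $j<q$ sum to at most $(e-1)\rho\le\eta^2/12$. For $j\ge q$ we have $\kappa_{l+1}^{-j}\le\kappa_l^{-j}/(2+\eta)$. By the independence of the children and the induction hypothesis, these terms sum to at most

$$\frac{\mathbb Ee^{X_w/\kappa_l}-1}{2+\eta}\le\frac{(1+\eta/2)^2-1}{2+\eta}=\frac\eta2-\frac{\eta^2}{4(2+\eta)}\le\frac\eta2-\frac{\eta^2}{12}.$$

This completes the induction, and Markov's inequality gives the tail bound. □

**The noise.** We use $G_t^p(x)=\nabla f(x)+\xi_t^p$, where the $\xi_t^p$ are independent copies of a vector $\xi$ defined as follows.

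Partition the coordinates into four sets $\mathcal B,\mathcal C,\mathcal Z_1,\mathcal Z_2$ with

$$|\mathcal B|+|\mathcal C|=k,\qquad|\mathcal Z_1|,|\mathcal Z_2|\ge d/3.$$

The set $\mathcal B$ will block the root, and $\mathcal C$ will serve as a clock. Either $\mathcal C$ is empty or it has two elements. In the latter case we require $P\le k$. Write $\mathcal Z=\mathcal Z_1\cup\mathcal Z_2$, and let $n_j=\mathbf 1_{\mathcal Z_j}/\sqrt{|\mathcal Z_j|}$. Set

$$S=\frac{\sigma}{4\ell}\sqrt{\frac Pk},\qquad\theta=\frac{S}{2\kappa\ell}.\tag{8}$$

The vector $\xi$ has three independent parts.

- **On $\mathcal B$.** The worker is *active* with probability $\min\{1,\ell/P\}$. An active worker has the value $S\chi$ in all these coordinates, where $\chi=1$ with probability $\frac{6\ell}{6\ell+1}$ and $\chi=-6\ell$ otherwise. An inactive worker has zeros.
- **On $\mathcal C$.** The value is $4S\zeta\cdot(1,-1)$, where $\zeta=1$ with probability $2/3$ and $\zeta=-2$ otherwise.
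- **On $\mathcal Z$.** The entries are independent $\mathcal N(0,\tau^2)$, for any $\tau>0$ with $\tau^2\le\min\{\sigma^2/(2d),\ \theta^2/(8\ell T)\}$.

Each part has mean zero. Since $\mathbb E\chi^2=6\ell$ and $\mathbb E\zeta^2=2$, the three variances are at most

$$6\ell^2kS^2/P=3\sigma^2/8,\qquad64S^2\le\sigma^2/25,\qquad\sigma^2/2,$$

where the second is present only if $\mathcal C\neq\emptyset$. Hence $\mathbb E\|\xi\|^2<\sigma^2$.

**Lemma 3.** *Let $\alpha>0$, let $\gamma=12S\cdot2^m$ for some $m\in\mathbb Z$, and put $\bar v_t=-\alpha\gamma t\,\mathbf 1_{\mathcal C}$. Let $V$ be the span of the coordinate vectors of $\mathcal B$ and, if $\mathcal C\ne\emptyset$, the vector $(1,-1)$ on $\mathcal C$. Suppose that $f$ is invariant under translation by $V$ and that, for all $t<T$,*

$$\nabla f(\bar v_t)=\gamma\mathbf 1_{\mathcal C}+\mu_{t,1}n_1+\mu_{t,2}n_2,\qquad\Big|\sum_{t'\le t}\mu_{t',j}\Big|\le H\quad(j=1,2).\tag{9}$$

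*Then, with probability at least $0.9$, Algorithm 1 has $v_t-\bar v_t\in V$ for all $t\le T$.*

*Proof.* In general, residual feedback makes the workers' inputs dependent. We therefore analyze independent reference inputs first, and then show that the algorithm produces them. Define

$$\hat x_t^p=\begin{cases}\nabla f(\bar v_t)+\xi_t^p&\text{on }\mathcal B\cup\mathcal C,\\\sum_{t'\le t}\big(\nabla f(\bar v_{t'})+\xi_{t'}^p\big)&\text{on }\mathcal Z.\end{cases}$$

The points $\bar v_t$ are deterministic, so these vectors are independent across workers. For each $t<T$, run the tree (3) on them.

*Step 1: a good event.* Consider the following conditions, for all $t<T$.

(a) The number of active workers is between $1$ and $6\ell$.

(b) Every entry of every $\hat x_t^p$ in $\mathcal Z$ has magnitude at most $\theta$.

(c) $N_w^{(i)}<\kappa\ell$ for every node $w$ and every $i\in\mathcal Z$.

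In a given iteration, no worker is active with probability at most $e^{-\ell}$. By the Chernoff bound, more than $6\ell$ are active with probability at most $e^{(e-1)\ell-6\ell}\le e^{-\ell}$.

In (b), the deterministic part of an entry has magnitude at most $H\sqrt{3/d}\le\theta/2$. The Gaussian part exceeds $\theta/2$ in magnitude with probability at most $\exp(-\theta^2/(8\tau^2T))\le e^{-\ell}$.

For (c), the law of the inputs is invariant under permutations of $\mathcal Z_j$. Almost surely, no nonempty partial sum in a coordinate of $\mathcal Z$ is involved in a tie. Thus the events $\{N_w^{(i)}>0\}$, $i\in\mathcal Z_j$, are equally likely. At most $k$ of them occur, so each has probability at most $k/|\mathcal Z_j|\le3/c$. For fixed $t$ and $i$, the counts $N_w^{(i)}$ therefore form a $(3/c)$-family. Lemma 2 gives $\Pr(N_w^{(i)}\ge\kappa\ell)\le\frac32e^{-\ell}$.

There are fewer than $2P$ nodes. By a union bound, (a)–(c) all hold except with probability at most $(2T+dPT+3dPT)e^{-\ell}<0.1$. Assume from now on that they hold.

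*Step 2: the output of the tree.* By (b) and (c), every entry of $\tilde u_w$ in $\mathcal Z$ has magnitude less than $2\kappa\ell\theta=S$.

Now consider the full sum of the inputs below a node $w$ at level $l$.

In a coordinate of $\mathcal B$, suppose that $a$ of these workers are active. Both values of $\chi$ are congruent to $1$ modulo $6\ell+1$. The sum is thus $S$ times an integer congruent to $a$. By (a), it has magnitude at least $S$ if $a\ge1$, and it is zero if $a=0$.

In a coordinate of $\mathcal C$, both values of $\zeta$ are congruent to $1$ modulo $3$. The sum is $4S(3\cdot2^{l+m}\pm n)$ for an integer $n\equiv2^l\not\equiv0\pmod3$. The number $3\cdot2^{l+m}$ is an integer multiple of $3$, or equals $3/2$, or lies in $(0,3/4]$. In each case the sum has magnitude at least $S$.

Since $|\mathcal B\cup\mathcal C|=k$, induction on the level shows that every node selects all the nonzero sums in $\mathcal B\cup\mathcal C$ and transmits them exactly. At the root all $k$ of them are nonzero. Hence the root selects exactly $\mathcal B\cup\mathcal C$, and every nonzero input entry in this set contributes.

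*Step 3: the algorithm.* We claim that $v_t-\bar v_t\in V$ and $x_t^p=\alpha\hat x_t^p$. This holds at $t=0$. Suppose it holds at $t$. Selection is invariant under scaling, so Step 2 applies. The new residuals vanish on $\mathcal B\cup\mathcal C$ and equal $\alpha\hat x_t^p$ on $\mathcal Z$. Moreover, $u_t/P\in\alpha\gamma\mathbf 1_{\mathcal C}+V$. It follows that $v_{t+1}-\bar v_{t+1}\in V$. By invariance, $\nabla f(v_{t+1})=\nabla f(\bar v_{t+1})$, which gives the claim at $t+1$. □

The lemma already shows that additional workers can stop all progress on a convex quadratic.

**Corollary 1.** *Let $g>0$, let $\mathcal C=\emptyset$, and let $f(x)=\frac L2(\langle x,n_1\rangle-g/L)^2$, so that $\|\nabla f(0)\|=g$. Suppose that*

$$T\le\frac{\sigma\sqrt c\,P^{1/2-\beta}}{28\,g\,\ell^2}.$$

*Then for every $\alpha>0$, with probability at least $0.9$, we have $f(v_t)=f(0)$ for all $t\le T$.*

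*Proof.* Here $\bar v_t=0$, $\mu_{t,1}=-g$, $\mu_{t,2}=0$ and $gT\le H$. Apply Lemma 3. □

Our main theorem shows that the loss is more than an initial delay. It multiplies the usual iteration count $L\Delta/\varepsilon^2$.

**Theorem 1.** *Let $c\ge63$ and $2\le P\le k$. Suppose that $\varepsilon>0$ and $T$ satisfy $\varepsilon^2\le L\Delta/12$, $\varepsilon\le H/2$ and*

$$T\le\frac{L\Delta H}{64\pi\varepsilon^3}=\frac{L\Delta\,\sigma\sqrt c\,P^{1/2-\beta}}{1792\pi\,\ell^2\,\varepsilon^3}.\tag{10}$$

*Then for every $\alpha>0$ there is a problem on which Algorithm 1 satisfies*

$$\Pr\Big(\min_{t\le T}\|\nabla f(v_t)\|\ge\varepsilon\Big)\ge0.9.$$

*The noise is additive, its law does not depend on $\alpha$, and $\|\nabla f\|\le3\varepsilon$ everywhere.*

*Proof.* Use the noise above with $|\mathcal C|=2$. The objective will depend only on the orthonormal coordinates

$$y=\langle x,\mathbf 1_{\mathcal C}\rangle/\sqrt2,\qquad z_1=\langle x,n_1\rangle,\qquad z_2=\langle x,n_2\rangle,$$

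so it is invariant under $V$.

Call $g>0$ *admissible* if $\gamma=g/\sqrt2$ has the form required in Lemma 3. Every interval $[a,2a)$ with $a>0$ contains an admissible value. At $\bar v_t$ we then have $y=-\alpha gt$ and $z_1=z_2=0$.

Let $h_g:\mathbb R\to\mathbb R$ have derivative

$$h_g'(y)=\min\Big\{g,\ \max\big\{0,\ g+\tfrac L2(y+\alpha gT)\big\}\Big\}.$$

This function is $(L/2)$-smooth, has slope $g$ on $[-\alpha gT,\infty)$, and satisfies

$$h_g(0)-\inf h_g=\alpha g^2T+g^2/L.\tag{11}$$

*Case 1: $\alpha\le\Delta/(8\varepsilon^2T)$.* Choose an admissible $g\in[\varepsilon,2\varepsilon)$ and let $f=h_g(y)$. By (11), the initial gap is at most $\Delta/2+\Delta/3$. Condition (9) holds with $\mu_{t,j}=0$. By Lemma 3, with probability at least $0.9$, all gradient norms up to time $T$ equal $g\ge\varepsilon$.

*Case 2: $\alpha>\Delta/(8\varepsilon^2T)$.* Put $\omega=L/(4\varepsilon)$. Choose an admissible $g$ such that

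$$\varphi:=\omega\alpha g\in\big[\pi\varepsilon/H,\ 2\pi\varepsilon/H\big).$$

Since $\varepsilon\le H/2$, we have $0<\varphi\le\pi$. Define

$$f=h_g(y)+\frac\varepsilon\omega\Big(\cos(\omega y)\sin(\omega z_1)+\sin(\omega y)\sin(\omega z_2)\Big).\tag{12}$$

Including the factor $\varepsilon/\omega$, each trigonometric product has gradient norm at most $\varepsilon$ and Hessian norm at most $\varepsilon\omega=L/4$. Hence $f$ is $L$-smooth.

We next check the initial gap. Using $g<8\pi\varepsilon^2/(HL\alpha)$, then the case assumption, and then (10), we obtain

$$\alpha g^2T\le\frac{64\pi^2\varepsilon^4T}{H^2L^2\alpha}\le\frac{512\pi^2\varepsilon^6T^2}{H^2L^2\Delta}\le\frac\Delta8.$$

Consequently $g^2\le\Delta/(8\alpha T)\le\varepsilon^2$, which gives $\|\nabla f\|\le3\varepsilon$. Together with (11), it also gives

$$f(0)-\inf f\le\frac\Delta8+\frac{\varepsilon^2}L+\frac{2\varepsilon}\omega=\frac\Delta8+\frac{9\varepsilon^2}L\le\Delta.$$

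At $\bar v_t$, the gradient of (12) has the form (9) with

$$\mu_{t,1}=\varepsilon\cos(\varphi t),\qquad\mu_{t,2}=-\varepsilon\sin(\varphi t).$$

Its norm is therefore at least $\varepsilon$ for all $t\le T$. Summing a complex geometric series gives

$$\Big|\sum_{t'\le t}\mu_{t',j}\Big|\le\frac{\varepsilon}{\sin(\varphi/2)}\le\frac{\pi\varepsilon}\varphi\le H.$$

Lemma 3 now completes the proof. □

We compare this bound with two other schemes. The first is Top-$k'$ S-SGD, in which each worker sends its $k'$ largest entries and the messages are summed exactly.

The second we call *two-pass gTop-k*. It runs the tree only to choose $k$ indices, and adds $k$ uniformly random indices drawn from a shared seed. All workers' entries on these indices are then summed exactly and cleared. This costs $O(k\log P)$, and the random indices ensure (2) for all inputs. Shared masks and a second exact pass are known techniques [Xie *et al.*, 2020; Ivkin *et al.*, 2019].

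The following bound is the standard error-feedback estimate [Stich and Karimireddy, 2020; Sahu *et al.*, 2021]. We include its proof for completeness.

**Proposition 1.** *Let $(r,\nu^2)=(d/k',\sigma^2)$ for Top-$k'$, and $(r,\nu^2)=(c,\sigma^2/P)$ for two-pass gTop-k. For a suitable $\alpha$, every problem satisfies*

$$R_T=O\bigg(\sigma\sqrt{\frac{L\Delta}{PT}}+\Big(\frac{L\Delta\,\nu\sqrt r}{T}\Big)^{2/3}+\frac{rL\Delta}T\bigg).\tag{13}$$

*Proof.* Let $\bar e_t$ be the average residual and $F_t=\mathbb E\|\nabla f(v_t)\|^2$. Put $E_t=\frac1P\sum_p\mathbb E\|e_t^p\|^2$ for Top-$k'$, and $E_t=\mathbb E\|\bar e_t\|^2$ for the two-pass scheme. In both cases $\mathbb E\|\bar e_t\|^2\le E_t$. Contraction by the factor $1-1/r$ and Young's inequality give

$$E_{t+1}\le\Big(1-\frac1{2r}\Big)E_t+2r\alpha^2F_t+\alpha^2\nu^2.$$

Hence $\sum_{t<T}E_t\le4r^2\alpha^2\sum_{t<T}F_t+2r\alpha^2\nu^2T$.

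The sequence $\tilde v_t=v_t-\bar e_t$ satisfies $\tilde v_{t+1}=\tilde v_t-\frac\alpha P\sum_pG_t^p(v_t)$. By smoothness,

$$\mathbb Ef(\tilde v_{t+1})\le\mathbb Ef(\tilde v_t)-\frac\alpha2(1-L\alpha)F_t+\frac{\alpha L^2}2E_t+\frac{L\alpha^2\sigma^2}{2P}.$$

For $\alpha\le1/(4rL)$, summing over $t$ yields

$$R_T\le\frac{4\Delta}{\alpha T}+\frac{2L\alpha\sigma^2}P+4L^2\alpha^2r\nu^2.$$

Take $\alpha=\min\big\{\frac1{4rL},\ (\frac{P\Delta}{L\sigma^2T})^{1/2},\ (\frac{\Delta}{L^2r\nu^2T})^{1/3}\big\}$. □

**Corollary 2 (loss of the linear speedup).** *Let $c\ge63$, $2\le P\le k$ and $\varepsilon=\sigma/\sqrt{cP}$. Suppose that $K:=L\Delta/\varepsilon^2\ge12$.*

1. *SGD on one worker guarantees $R_T\le\varepsilon^2/2$ with $T=O(KcP)$.*
2. *Two-pass gTop-k on $P$ workers guarantees this with $T=O(Kc)$.*
3. *If $cP\ge56\kappa\ell^2$ and $T\le KcP^{1-\beta}/(5700\ell^2)$, no constant learning rate guarantees this for gTop-k on $P$ workers.*

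*Proof.* The first two claims follow from (13), using one worker and $k'=d$ for the first. In the third, the hypotheses of Theorem 1 hold, so some problem has $R_T\ge0.9\varepsilon^2$. □

### 4.3 Discussion

Table 1 collects the worst-case iteration counts. For simplicity, it takes $k$ to be a multiple of $P$.

| Scheme | Cost per iteration | Iterations, in units of $L\Delta/\varepsilon^2$ |
|---|---|---|
| Two-pass gTop-k | $O(k\log P)$ | $O\big(\frac{\sigma^2}{P\varepsilon^2}+c\big)$ |
| Top-k | $O(kP)$ | $O\big(\frac{\sigma^2}{P\varepsilon^2}+\frac{\sigma\sqrt c}\varepsilon+c\big)$ |
| Top-$(k/P)$ | $O(k)$ | $O\big(\frac{\sigma^2}{P\varepsilon^2}+\frac{\sigma\sqrt{cP}}\varepsilon+cP\big)$ |
| gTop-k | $O(k\log P)$ | $\widetilde\Omega\big(P^{-\beta}\,\frac{\sigma\sqrt{cP}}\varepsilon\big)$ |

Table 1: Bounds from Proposition 1 and Theorem 1.

For $\sigma/(\sqrt cP^{3/2})\le\varepsilon\le\sigma/\sqrt{cP}$, the middle term dominates the bound for Top-$(k/P)$. Our lower bound matches it up to $O(P^\beta\ell^2)$. For smaller $\varepsilon$, Top-$(k/P)$ already attains the mini-batch rate. At these accuracies, the tree therefore gains almost nothing in the worst case over sending $P$ times fewer entries.

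The guarantee of Shi *et al.* [2019b] does not survive the removal of Assumption 1. At the accuracy of Corollary 2, our problems satisfy their second-moment bounds with $M^2=2\sigma^2$ and one sample per worker. With a tuned learning rate, their inequality (27) would give $O(Kc^2)$ iterations. Corollary 2 excludes this once $P^{1-\beta}\gg c\ell^2$.

The lower bounds extend in four directions.

*Other residual rules.* Step 3 of Lemma 3 uses only two properties. A coordinate absent from the output stays with its workers, and a coordinate whose nonzero entries all reach the root is cleared. The residual rules of Shi *et al.* [2019a] and Zhao *et al.* [2023] have both.

*Larger intermediate messages.* Suppose that each node below the root keeps a prescribed number of entries between $k$ and $k_{\max}\le d/63$. The same proofs apply with $\beta=\beta(3k_{\max}/d)$.

*Ok-Topk.* With exact thresholds, this scheme outputs $\mathrm{TopK}(\sum_p\mathrm{TopK}(x^p))$. If $P\le c$, the number of workers that select a given coordinate of $\mathcal Z$ is binomial with mean at most $3$. It reaches $2\ell$ with probability at most $e^{3(e-1)-2\ell}\le e^{-\ell}$. Using this in place of condition (c) proves Corollary 1 and Theorem 1 with $\beta=0$.

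*Noise with a positive density.* On the good event of Lemma 3, the $k$-th largest magnitude at each node is almost surely strictly larger than the next one. A sufficiently small perturbation therefore changes none of the finitely many selections. So a small isotropic Gaussian can be added to $\xi$, and Theorem 1 remains true with $\varepsilon/2$ and $0.8$ in its conclusion.

## 5 Verification of the Assumption

Section 4 uses worst-case noise. We now examine one aggregation step on inputs with independent, identically distributed entries. The results are analytical, and we report no experiments.

### 5.1 Assumption 1 vs. the Number of Workers

Standard Gaussian inputs arise, up to scale, in the first iteration at a stationary point with isotropic Gaussian noise.

**Theorem 2.** *Let the inputs be independent $\mathcal N(0,I_d)$. Let $\Gamma_c$ be the expected maximum of $\lfloor c\rfloor$ independent squared standard Gaussians. Then (2) holds if $P\le\Gamma_c$. It fails if, for some integer $m\ge1$,*

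$$P>2\big(\ln c+(m!)^{1/m}\big)\big(2+4^m/c\big)^{D/m}.\tag{14}$$

*In particular, for fixed $\delta>0$ and large $c$, it holds for all $P\le(2-\delta)\ln c$ and fails for all $P\ge(2+\delta)\ln c$. For $c=1000$, it holds for $P\le8$ and fails for $P\ge64$.*

*Proof.* *Reduction.* We have $s-u=\sum_w(\tilde u_w-u_w)$. Fix $w$ and $i$, and negate coordinate $i$ at every leaf below $w$. This preserves the input law and all selections in that subtree, and it negates $(\tilde u_w-u_w)^{(i)}$. When this entry is nonzero, $w$ drops coordinate $i$, so $u$ is unchanged. Thus $\mathbb E[(\tilde u_w-u_w)^{(i)}u^{(i)}]=0$. Summing over $w$ and $i$ gives $\mathbb E\langle s-u,u\rangle=0$, and hence

$$\mathbb E\|s-u\|^2=dP-\mathbb E\|u\|^2.$$

So (2) is equivalent to $\mathbb E\|u\|^2\ge kP$.

*Lower bound on $\mathbb E\|u\|^2$.* The vector $u_w$ is at least as long as the restriction of $u_{w'}+u_{w''}$ to the support of $u_{w'}$. The children's outputs are independent and have mean zero, so $\mathbb E\|u_w\|^2\ge\mathbb E\|u_{w'}\|^2$. At a leaf, take the largest entry in each of $k$ disjoint blocks of size $\lfloor c\rfloor$. This gives $\mathbb E\|u\|^2\ge k\Gamma_c$.

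*Upper bound on $\mathbb E\|u\|^2$.* By symmetry, $X_w=|u_w^{(i)}|$ is a $(1/c)$-family. At a leaf, the Gaussian tail bound gives

$$\Pr\big(X_w^2>2\ln c+2a\ \big|\ X_w>0\big)\le e^{-a}\qquad(a\ge0).$$

By Minkowski's inequality, $\mathbb EX_w^{2m}\le A^m/c$ at a leaf, where $A=2\ln c+2(m!)^{1/m}$. Lemma 1 and Hölder's inequality then give $\mathbb EX_w^2\le A(2+4^m/c)^{D/m}/c$ at the root. Summing over $i$ shows that (14) implies $\mathbb E\|u\|^2<kP$.

*Asymptotics.* It is standard that $\Gamma_c\sim2\ln c$. For $m=\lfloor\sqrt{\ln c}\rfloor$ and large $c$, the right side of (14) is at most $2(\ln c+m)P^{2/m}$. Hence (2) fails whenever

$$P>\big(2(\ln c+m)\big)^{m/(m-2)}=(2+o(1))\ln c.$$

*The case $c=1000$.* A standard Gaussian exceeds $3$ in magnitude with probability more than $0.0026$, so $\Gamma_c\ge9(1-e^{-2.6})>8$. With $m=4$, the right side of (14) is less than $18.3\cdot2.256^{D/4}$. This is less than $63$ at $D=6$, and it grows by a factor less than $2$ per level. □

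### 5.2 Contributors vs. Compression Ratio

The exponent in Lemma 2 is asymptotically exact for gTop-k.

**Theorem 3.** *Let $c\ge21$, and let all input entries be independent with a common continuous law. The expected number of contributors per output coordinate is at most $P^{\beta(1/c)}$. If the law is supported on $[1,2]$, then with probability at least $1/2$ every output coordinate has at least $\frac14P^{1/(7+\log_2c)}$ contributors. Both exponents are $(1+o(1))/\log_2c$ as $c\to\infty$.*

*Proof.* The counts $N_w^{(i)}$ form a $(1/c)$-family. Sum the first bound of (6) over $i$ and divide by $k$ to obtain the upper bound.

For the lower bound, put $j=\lceil\log_2(32c)\rceil$. Call a node *$m$-good* if all its $k$ selected entries are at least $2^m$. Since the inputs are positive, all ancestors of an $m$-good node are $m$-good. We show by induction that a node at level $m(j+1)$ is $m$-good with probability at least $1/2$. The case $m=0$ is immediate.

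Let $w$ be at level $(m+1)(j+1)$, and consider its $2^j$ descendants at level $m(j+1)+1$. If both children of the $n$-th descendant are $m$-good, let $W_n$ be the set of coordinates that both select. Otherwise let $W_n$ be empty. These sets are independent and have size at most $k$. By symmetry, each contains any given coordinate with probability at least $(2c)^{-2}$.

Reveal the sets in order, stopping when their union reaches size $k$ or none remain. Each revealed set adds at least $(d-k)/(4c^2)\ge k/(8c)$ new coordinates in conditional expectation. The final union has size at most $2k$, so the expected number of revealed sets is at most $16c$. Since $2^j\ge32c$, Markov's inequality shows that the union reaches size $k$ with probability at least $1/2$.

In that event, at least $k$ coordinates attain a value of at least $2^{m+1}$ below $w$. If all of them survive to $w$, then $w$ is $(m+1)$-good. If one is dropped on the way, the node that drops it is $(m+1)$-good, and so is $w$. This completes the induction.

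Thus, with probability at least $1/2$, every output entry is at least

$$2^{\lfloor D/(j+1)\rfloor}\ge\tfrac12P^{1/(7+\log_2c)}.$$

Each contributor supplies at most $2$, which proves the claim. □

## 6 Conclusion

The gTop-k tree combines only about $P^{1/\log_2c}$ of $P$ independent inputs in each transmitted coordinate. As a result, the assumption behind its convergence theory fails for Gaussian inputs beyond about $2\ln c$ workers. In the worst case, gTop-k S-SGD is essentially no faster than Top-$(k/P)$, and it can lose nearly the entire linear speedup. The $O(k\log P)$ budget is not the cause, since a two-pass scheme with that budget keeps the speedup.

Theorem 1 concerns constant learning rates and noise chosen according to $P$ and $T$. Its constants are not meant to predict practical training times. It gives no upper bound for unmodified gTop-k, and it does not cover schemes that keep all dropped entries at intermediate nodes, such as the constant-length scheme of Mukherjee *et al.* [2024]. The long-run dependence on $P$ under purely Gaussian noise remains open.
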